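\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[left=3.00cm,right=3.00cm]{geometry}
\usepackage{hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{rmk}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\A}{\mathsf{A}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}
\title{Procrustes Wasserstein Metric between Product Measures: An Assignment Formula with Applications to Latent Independent Components}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Procrustes Wasserstein distance between two Gaussian distributions is obtained by matching their principal components. We ask whether matching independent components gives the distance between arbitrary product measures, and we prove that it does, up to a universal factor. The factor depends neither on the dimension nor on the components, which only need finite variances. It cannot be smaller than $\sqrt2$, and the matching cannot be replaced by a Euclidean distance between feature vectors. As an application, the laws of latent independent components can be recovered from a perturbed mixture with an error linear in the perturbation, even when the mixing matrix is not identifiable.
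\end{abstract}

\section{Introduction}

Data are often recorded in an arbitrary orthonormal frame, and a comparison of two distributions should then ignore the frame. The Procrustes Wasserstein metric $\bar d$ does so by minimizing the Wasserstein distance over Euclidean isometries \cite{alvarez,grave,adamo}. This minimization is nonconvex and rarely explicit. The main exception is the Gaussian case, where Meugang Toukam \cite{toukam} (see also \cite{trs}) found
\begin{equation}\label{gauss}
\bar d^2(\mu,\nu)=\sum_{j=1}^d(\sigma_j-\tau_j)^2,
\end{equation}
with $\sigma_j^2$ and $\tau_j^2$ the ordered eigenvalues of the two covariance matrices. For other measures the right side is still a lower bound, by Gelbrich's inequality \cite{gelbrich}, but it vanishes on whitened data.

A Gaussian is a product measure in its principal axes, and \eqref{gauss} says that an optimal isometry sends axes to axes. \emph{Does independence alone force such an alignment to be nearly optimal?} There is reason for doubt. In high dimension a rotation can average many coordinates and make every marginal almost normal, so it might conceal most of the difference between two product measures.

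The case of distance zero follows from the Darmois--Skitovich theorem \cite{klr}, which underlies identifiability in independent component analysis \cite{comon}. Stability versions of that theorem and of Bernstein's theorem, such as \cite{gabovich,mahvari}, estimate in other metrics how far the mixed components are from normal. The Wasserstein distance to the normal law, whose behavior under sums was studied in \cite{johnson}, has recently been used to identify independent components \cite{jha,laplante}. Our question requires an estimate that is linear in the Wasserstein error, is uniform in the dimension, the matrix and the laws, and also compares the non-Gaussian components with one another. We have not found such an estimate in the literature.

In this article we answer the question affirmatively. The results are the following.
\begin{itemize}
\item[-] \textbf{Assignment Formula}: For product measures, $\bar d$ is within a universal factor of the optimal assignment between their one-dimensional factors (Theorem \ref{main}). The same holds for the orientation-preserving distance given by the modified Benamou--Brenier problem.
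\item[-] \textbf{Estimate for Every Rotation}: The transport cost after any orthogonal transformation controls the distances between all the factors that it links (Theorem \ref{every}).
\item[-] \textbf{Limits of the Gaussian Picture}: The universal factor is at least $\sqrt2$, and no Euclidean formula like \eqref{gauss} holds for product measures, even up to a universal factor (Propositions \ref{sharp} and \ref{noeuclid}).
\item[-] \textbf{Application to Data Recovery}: Latent laws are recovered with the optimal order of error under Wasserstein perturbations, with no non-Gaussianity assumption (Proposition \ref{recover}).
\end{itemize}
The constant produced by our proof is large, and we do not determine the best one.

\section{Reminder: Procrustes Wasserstein metric, independent sums and Ornstein--Uhlenbeck flow}

\subsection{The Procrustes Wasserstein metric}
For $\mu,\nu\in\mathcal P_2(\R^d)$ with centered versions $\bar\mu,\bar\nu$, let
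\[
\bar d(\mu,\nu)=\min_{\theta\in O(d)}W_2(\theta_\#\bar\mu,\bar\nu),\qquad
\bar d_+(\mu,\nu)=\min_{\theta\in SO(d)}W_2(\theta_\#\bar\mu,\bar\nu).
\]
The second quantity is the distance defined by the modified Benamou--Brenier problem, in which rigid motions are free \cite[Lemma 7]{trs}.

For random variables or vectors, we write $\|U\|=(\E|U|^2)^{1/2}$, and $W(U,V)$ for the $W_2$ distance between their laws. The letter $G$ denotes a standard normal variable and $\gamma$ its law. For a centered real variable $U$ we put
\[
g(U)=W(U,\|U\|G)\le\sqrt2\,\|U\|.
\]
The letter $C$ denotes universal constants, which may change from line to line.

\subsection{Independent variables}
If the vectors $U$ and $V$ each have independent centered coordinates, then
\begin{equation}\label{sums}
W^2(U,V)=\sum_kW^2(U_k,V_k),\qquad
W^2\Big(\sum_kc_kU_k,\sum_kc_kV_k\Big)\le\sum_kc_k^2W^2(U_k,V_k).
\end{equation}
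The upper bounds come from independent optimal couplings, and the lower bound in the equality comes from taking marginals.

Suppose now that the $U_k$ are independent and symmetric and that the functions $\phi_k$ are odd. Let $N=\sum_k\phi_k(U_k)$, and let $N^*$ be either of
\[
\sup_{t\ge0}\Big|\sum_k\phi_k(U_k)\one_{|U_k|\le t}\Big|,\qquad
\sup_{t\ge0}\Big|\sum_k\phi_k(U_k)\one_{|U_k|>t}\Big|.
\]
Conditionally on all the $|U_k|$, these are partial sums of independent symmetric variables in a fixed order. L\'evy's inequality \cite[Proposition 2.3]{lt} gives $\PP(N^*>r)\le2\PP(|N|>r)$. Hence
\begin{equation}\label{levy}
\|(N^*-r)_+\|\le\sqrt2\,\|(|N|-r)_+\|\qquad(r\ge0).
\end{equation}

\subsection{The Ornstein--Uhlenbeck flow}
The semigroup $P_tv(x)=\E v(e^{-t}x+\sqrt{1-e^{-2t}}\,G)$ satisfies $(P_tv)'=e^{-t}P_tv'$ for Lipschitz $v$, and $|(P_tv)'|\le(e^{2t}-1)^{-1/2}\sup|v|$ for bounded $v$. The orthonormal Hermite polynomials satisfy $P_tH_n=e^{-nt}H_n$ and $H_n'=\sqrt n\,H_{n-1}$.

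For $U\in L^2$ independent of $G$, let $\lambda_t$ be the law of $e^{-t}U+\sqrt{1-e^{-2t}}\,G$. This curve is the Wasserstein gradient flow of the relative entropy $\mathcal H$ with respect to $\gamma$ \cite[Section 11.2]{ags}. Precisely, it is continuous on $[0,\infty)$ and locally Lipschitz on $(0,\infty)$, the function $\mathcal H(\lambda_t)$ is finite and nonincreasing for $t>0$, and
\begin{equation}\label{evi}
\tfrac12\tfrac{d}{dt}W_2^2(\lambda_t,\lambda)\le\mathcal H(\lambda)-\mathcal H(\lambda_t)
\end{equation}
for almost every $t>0$, whenever $\mathcal H(\lambda)<\infty$. The next lemma uses the known fact that convex gradient flows are self-contracted \cite{dls}.

\begin{lemma}\label{ou}
Fix $0<c\le1$ and $\tau>0$, and write $TU=cU+\sqrt{1-c^2}\,\tau G$ with $G$ independent of $U$. For all real $U,V\in L^2$,
\[
W(U,V)\le3\,W(V,TU)+2\,W(U,TV).
\]
\end{lemma}
\begin{proof}
We may assume $\tau=1$ and $c=e^{-t}<1$. By \eqref{evi} with $\lambda=\lambda_{2t}$, the distance to $\lambda_{2t}$ is nonincreasing on $[0,2t]$. Thus $W(TU,T^2U)\le W(U,T^2U)$, and
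\[
W(U,V)\le2W(U,T^2U)+W(TU,V).
\]
Since $T$ does not increase $W$, we also have $W(U,T^2U)\le W(U,TV)+W(V,TU)$.
\end{proof}

\section{An Assignment Formula for Product Measures}

\textbf{Mathematical Formulation}:
For product measures $\mu=\mu_1\otimes\dots\otimes\mu_d$ and $\nu=\nu_1\otimes\dots\otimes\nu_d$ with factors in $\mathcal P_2(\R)$, define
\[
\A^2(\mu,\nu)=\min_{\pi\in S_d}\sum_{j=1}^d\bar d^2(\mu_j,\nu_{\pi(j)}).
\]
On the line, $\bar d$ is the $L^2$ distance between centered quantile functions, minimized over a reflection of one measure. So $\A$ is given by a linear assignment problem with explicit costs, and for Gaussian factors it reduces to \eqref{gauss}.

By \eqref{sums}, $\A(\mu,\nu)$ is the minimum of $W_2(M_\#\bar\mu,\bar\nu)$ over signed permutation matrices $M$. Let $\A_+(\mu,\nu)$ be the minimum over those with $\det M=1$.

\begin{thm}\label{main}
There is a universal constant $C_0$ such that, for every $d$ and all product measures $\mu,\nu\in\mathcal P_2(\R^d)$,
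\[
\bar d(\mu,\nu)\le\A(\mu,\nu)\le C_0\,\bar d(\mu,\nu),\qquad
\bar d_+(\mu,\nu)\le\A_+(\mu,\nu)\le C_0\,\bar d_+(\mu,\nu).
\]
\end{thm}

We deduce this from an inequality valid for each orthogonal matrix.

\begin{thm}\label{every}
Let $X$ and $Y$ be random vectors in $\R^d$, each with independent, centered, square integrable coordinates. For every $\theta\in O(d)$,
\[
\sum_{i,j}\theta_{ij}^2\,W^2\big(\sgn(\theta_{ij})X_j,\,Y_i\big)\le C\,W^2(\theta X,Y).
\]
\end{thm}

The proof has three parts. In this section we show that coordinates linked by small entries of $\theta$ are nearly Gaussian. Section \ref{mixed} extends this to all mixed coordinates by using independent copies. Section \ref{unmixed} treats the remaining coordinates with Lemma \ref{ou}.

Fix $X,Y,\theta$ as in Theorem \ref{every} and any $\eps>W(\theta X,Y)$. Couple the vectors so that
\[
\|Y-\theta X\|=\|X-\theta^\top Y\|\le\eps,
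\]
and put $\sigma_j=\|X_j\|$ and $\tau_i=\|Y_i\|$. We may assume that these numbers are positive. Indeed, one can add $t\Gamma$ to $X$ and $t\theta\Gamma$ to $Y$, for an independent standard normal vector $\Gamma$, and let $t\to0$ in each estimate.

\begin{prop}\label{var}
We have $\sum_{i,j}\theta_{ij}^2(\sigma_j-\tau_i)^2\le2\eps^2$.
\end{prop}
\begin{proof}
Let $r_{ij}$ be the correlation of $X_j$ and $Y_i$, and set
\[
u_{ij}=\frac{\E[(Y-\theta X)_iX_j]}{\sigma_j}=\tau_ir_{ij}-\theta_{ij}\sigma_j,\qquad
v_{ij}=\frac{\E[(X-\theta^\top Y)_jY_i]}{\tau_i}=\sigma_jr_{ij}-\theta_{ij}\tau_i.
\]
By Bessel's inequality, $\sum u_{ij}^2\le\eps^2$ and $\sum v_{ij}^2\le\eps^2$. The identity $\sigma_ju_{ij}-\tau_iv_{ij}=\theta_{ij}(\tau_i^2-\sigma_j^2)$ gives $|\theta_{ij}(\sigma_j-\tau_i)|\le\max(|u_{ij}|,|v_{ij}|)$.
\end{proof}

\begin{prop}\label{small}
There is a universal $\rho_0\in(0,\frac12)$ such that
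\[
\sum_{(i,j):\,|\theta_{ij}|\le\rho_0}\theta_{ij}^2\big(g(X_j)^2+g(Y_i)^2\big)\le C\eps^2.
\]
\end{prop}
\begin{proof}
Let $K\ge10$ and $\rho_0=K^{-3}$. We choose $K$ at the end, and until then no constant $C$ depends on it. Define
\[
w_{ij}=\min(\sigma_j,\tau_i)^2\,\one_{|\theta_{ij}|\le\rho_0},\qquad c_{ij}=w_{ij}\theta_{ij},\qquad q_{ij}=w_{ij}\theta_{ij}^2.
\]

\textbf{Step 1: Normalization.}
Until the last paragraph of the proof, $X_j$ and $Y_i$ stand for the standardized variables $X_j/\sigma_j$ and $Y_i/\tau_i$. The numbers $\sigma_j,\tau_i$ keep their values. Put
\[
X^\circ=\theta^\top Y,\qquad Y^\circ=\theta X,\qquad \eta=X-X^\circ,\qquad\xi=Y-Y^\circ.
\]
The variable $\tau_i\xi_i$ is the $i$th coordinate of the original error plus $\sum_j\theta_{ij}(\sigma_j-\tau_i)X_j$, and similarly for $\sigma_j\eta_j$. Proposition \ref{var} therefore gives
\begin{equation}\label{errors}
\sum_i\tau_i^2\|\xi_i\|^2\le6\eps^2,\qquad\sum_j\sigma_j^2\|\eta_j\|^2\le6\eps^2.
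\end{equation}
Choose $\iota\in(0,\frac12]$ with $\iota^2\sum q_{ij}\le\eps^2$, and set
\[
a_j=g(X_j)+\|\eta_j\|+\iota,\qquad b_i=g(Y_i)+\|\xi_i\|+\iota,\qquad
\Lambda=\sum_{i,j}q_{ij}(a_j^2+b_i^2).
\]
Then $a_j,b_i\in(0,4)$, and $W(X_j^\circ+t\eta_j,G)\le a_j$ for $0\le t\le1$. Our aim is to prove $\Lambda\le C\eps^2$. Since $\sum_iq_{ij}\le\sigma_j^2$ and $\sum_jq_{ij}\le\tau_i^2$, we get from \eqref{errors}
\begin{equation}\label{start}
\Lambda\le3\sum_{i,j}q_{ij}\big(g(X_j)^2+g(Y_i)^2\big)+C\eps^2.
\end{equation}

Error terms will be expressed through
\[
D_i^2=\sum_jc_{ij}^2a_j^2,\qquad L_j^2=\sum_ic_{ij}^2(a_j^2+b_i^2).
\]
As $c_{ij}^2\le\min(\sigma_j,\tau_i)^2q_{ij}$, the Cauchy--Schwarz inequality and \eqref{errors} yield
\begin{equation}\label{budget}
\sum_i\|\xi_i\|D_i+\sum_j\|\eta_j\|L_j\le C\eps\sqrt\Lambda.
\end{equation}
Finally, put $N_j=\sum_ic_{ij}Y_i$ and $s_j=\|N_j\|$. By \eqref{sums},
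\begin{equation}\label{N}
W(N_j,s_jG)\le L_j,\qquad s_ja_j\le L_j.
\end{equation}

\textbf{Step 2: The tails.}
For $0<a\le4$, define $R(a)=K\sqrt{\log(12/a)}\ge K$.

\begin{lemma}\label{threshold}
If $W(U,G)\le a\le4$ and $R=R(a)$, then
\[
R^2\,\PP(|U|>R/2)\le Ca^2,\qquad\|(|G|-R/2)_+\|\le Ca,\qquad
\E\big[e^{U^2/(4K^2)}\one_{|U|\le2R}\big]\le C.
\]
\end{lemma}
\begin{proof}
An optimal coupling gives $\PP(|U|>t)\le2e^{-t^2/8}+4a^2/t^2$. Also $a^2=144e^{-2R^2/K^2}\ge e^{-R^2/50}$. The first bound follows, and so does the second, since $\|(|G|-R/2)_+\|^2\le4e^{-R^2/8}$. For $t\le2R$ we have $a^2\le144e^{-t^2/(2K^2)}$. Hence $\PP(|U|>t)\le Ce^{-t^2/(2K^2)}$ on $[1,2R]$, and trivially on $[0,1]$. Integration gives the third bound.
\end{proof}

Let $\alpha_j=\|X_j\one_{|X_j|>2R(a_j)}\|$ and $\beta_i=\|Y_i\one_{|Y_i|>2R(b_i)}\|$.

\begin{lemma}\label{tails}
We have $\sum_{i,j}q_{ij}(\alpha_j^2+\beta_i^2)\le C\eps\sqrt\Lambda+CK^{-2}\Lambda$.
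\end{lemma}
\begin{proof}
The setting is invariant under the exchange of $(X,Y,\theta)$ with $(Y,X,\theta^\top)$, so it suffices to treat the $\alpha_j$. Write $R_j=R(a_j)$ and
\[
\phi_j(x)=\sgn(x)(|x|-R_j)_+,\qquad\Phi_j(x,y)=\phi_j(x)\sgn(y)\min(|x|,|y|).
\]
Let $(X',Y')$ be an independent copy of $(X,Y)$. By Jensen's inequality,
\[
\alpha_j\le C\|(|X_j|-\sqrt2R_j)_+\|\le C\big\|\phi_j\big((X_j-X_j')/\sqrt2\big)\big\|.
\]
Within this lemma, replace $(X,Y)$ by $(X-X',Y-Y')/\sqrt2$, keeping the numbers $a_j,b_i$. The variances and the norms $\|\xi_i\|,\|\eta_j\|$ are unchanged, and $g(X_j),g(Y_i)$ do not increase, by \eqref{sums}. Thus \eqref{budget} and \eqref{N} still hold, and $X_j,X_j^\circ$ remain within $a_j$ of $G$. The coordinates are now symmetric, and we must bound $\sum q_{ij}\|\phi_j(X_j)\|^2$. We compare
\[
I_1=\sum c_{ij}\E\Phi_j(X_j,Y_i^\circ),\qquad
I_2=\sum c_{ij}\E\Phi_j(X_j,Y_i),\qquad
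I_3=\sum c_{ij}\E\Phi_j(X_j^\circ,Y_i).
\]

\emph{Lower bound for $I_1$.} Let $\rho=\theta_{ij}$ with $|\rho|\le\rho_0$. Then $Y_i^\circ=\rho X_j+Z$, where $Z$ is symmetric, independent of $X_j$, and $\|Z\|\le1$. For $|x|>R_j$, the function
\[
t\mapsto\E\big[\sgn(t+Z)\min(|x|,|t+Z|)\big]
\]
vanishes at $0$. Its derivative is $\PP(|t+Z|<|x|)\ge1-4/x^2\ge\frac12$ for almost every $|t|\le|x|/2$. Hence $\rho\,\E\Phi_j(x,\rho x+Z)\ge\frac12\rho^2x\phi_j(x)$, and
\[
I_1\ge\tfrac12\sum q_{ij}\|\phi_j(X_j)\|^2.
\]

\emph{From $I_1$ to $I_2$.} We have $\partial_y\Phi_j(x,y)=\phi_j(x)\one_{|x|>|y|}$, and $\|\phi_j(X_j)\|\le a_j+\|\phi_j(G)\|\le Ca_j$ by Lemma \ref{threshold}. By \eqref{levy} with $r=0$, the Lipschitz constant of the random function $y\mapsto\sum_jc_{ij}\Phi_j(X_j,y)$ has $L^2$ norm at most $CD_i$. Therefore $|I_1-I_2|\le C\sum_i\|\xi_i\|D_i$.

\emph{From $I_2$ to $I_3$.} We have
\begin{equation}\label{dx}
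\partial_x\Phi_j(x,y)=\one_{|x|>R_j}\,y\,\omega_x(|y|),\qquad
\omega_x(r)=\begin{cases}1,&r\le|x|,\\(2|x|-R_j)/r,&r>|x|.\end{cases}
\end{equation}
For $|x|>R_j$, the function $\omega_x$ tends to $0$ at infinity and has total variation at most $3$. Summation by parts gives
\[
\Big|\sum_ic_{ij}\partial_x\Phi_j(x,Y_i)\Big|\le3N_j^*\one_{|x|>R_j},\qquad
N_j^*=\sup_{t\ge0}\Big|\sum_ic_{ij}Y_i\one_{|Y_i|\le t}\Big|.
\]
Thus $|I_2-I_3|\le3\sum_j\|\eta_j\|\,\|N_j^*\one_{E_j}\|$, where $E_j=\{\max(|X_j|,|X_j^\circ|)>R_j\}$. By \eqref{levy}, \eqref{N} and Lemma \ref{threshold},
\begin{align*}
\|N_j^*\one_{E_j}\|&\le s_jR_j\PP(E_j)^{1/2}+\sqrt2\,\|(|N_j|-s_jR_j)_+\|\\
&\le Cs_ja_j+\sqrt2\,L_j+\sqrt2\,s_j\|(|G|-R_j)_+\|\le CL_j.
\end{align*}

\emph{Upper bound for $I_3$.} Write $X_j^\circ=\rho Y_i+V$, with $V$ independent of $Y_i$. By symmetry, $\E\Phi_j(V,Y_i)=0$. By \eqref{dx}, $|\partial_x\Phi_j|\le2\min(|x|,|y|)\one_{|x|>R_j}$. Suppose that $|V|\le R_j/2$ and that a point $x$ between $V$ and $X_j^\circ$ has $|x|>R_j$. Then $|\rho Y_i|>R_j/2$, so $|x|\le2|\rho Y_i|$ and $|Y_i|>R_j$. Consequently
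\[
|\Phi_j(X_j^\circ,Y_i)-\Phi_j(V,Y_i)|\le2|\rho|Y_i^2\one_{|V|>R_j/2}+4\rho^2Y_i^2\one_{|Y_i|>R_j}.
\]
The symmetry of $Y_i$ and Lemma \ref{threshold} give
\begin{gather*}
\PP(|V|>R_j/2)\le2\PP(|X_j^\circ|>R_j/2)\le CK^{-2}a_j^2,\\
\|Y_i\one_{|Y_i|>R_j}\|\le2\|(|Y_i|-R_j/2)_+\|\le C(a_j+b_i).
\end{gather*}
Hence $|I_3|\le C(K^{-2}+\rho_0)\Lambda$. These four estimates and \eqref{budget} prove the lemma.
\end{proof}

\textbf{Step 3: A test function.}
We use the semigroup solution of Stein's equation \cite{cgs}. The bound on its third derivative below is of the type proved by Daly \cite{daly}.

\begin{lemma}\label{stein}
Let $U\in L^2$ and $\delta=W(U,G)$. There is $f\in C^2(\R)$ such that:
\begin{enumerate}
\item[(a)] $\E[Uf(U)-f'(U)]\ge\delta^2/2$;
\item[(b)] each function $\chi$ among $f$, $f'$, $f''$ and $x\mapsto xf'(x)$ is $C$-Lipschitz and satisfies $\|\chi(V)\|\le C(\delta+W(V,G))$ for all $V\in L^2$;
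\item[(c)] $|f'(x)|\le C\delta e^{x^2/4}$ for all $x$.
\end{enumerate}
\end{lemma}
\begin{proof}
Couple $U$ and $G$ monotonically, which is optimal. On a monotone graph, the difference of the coordinates is a $2$-Lipschitz function of their average (Minty's parametrization). So $U-G=v((U+G)/2)$ for a $2$-Lipschitz function $v$ on $\R$. It follows that $|v(G)|\le2|U-G|$, and that a primitive $h$ of $v$ satisfies
\[
h(U)-h(G)\ge(U-G)^2-\int_{|t|\le|U-G|/2}2|t|\,dt=\tfrac12(U-G)^2.
\]
The function $f=\int_0^\infty e^{-t}P_tv\,dt$ solves $xf-f'=h-\E h(G)$, which gives (a).

If $v=\sum v_nH_n$, then $f=\sum v_nH_n/(n+1)$. So $f,f',f''$ have $L^2(\gamma)$ norm at most $\|v(G)\|\le2\delta$. The formula $f'=\int_0^\infty e^{-2t}P_tv'\,dt$ shows that $|f'|\le1$ and that $f''$ is continuous with $|f''|\le C$. Differentiating Stein's equation gives
\[
xf'=v-f+f'',\qquad xf''-f'''=v'-2f'\quad\text{almost everywhere},
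\]
where the first identity shows that $f''$ is locally Lipschitz. Multiply the second by $e^{-x^2/2}$ and integrate from $x$ to $\sgn(x)\infty$. We obtain
\[
|f''(x)|\le4e^{x^2/2}\int_{|x|}^\infty e^{-y^2/2}\,dy\le4/|x|,
\]
and hence $|f'''|\le8$. Together with the first identity, this shows that all four functions are $C$-Lipschitz with $L^2(\gamma)$ norm at most $C\delta$. An optimal coupling of $V$ and $G$ gives (b).

Finally, $(f')^2e^{-x^2/2}$ vanishes at infinity and has derivative $f'\,(2f''-xf')e^{-x^2/2}$. This derivative has $L^1(dx)$ norm at most $C\delta^2$, which proves (c).
\end{proof}

\textbf{Step 4: The distance to the normal law.}
Let $f_j$ be given by Lemma \ref{stein} for $U=X_j$, and put $\Psi_{ij}(x,y)=yf_j(x)-\theta_{ij}f_j'(x)$. As in Step 2, but without symmetrizing, we compare
\[
J_1=\sum c_{ij}\E\Psi_{ij}(X_j,Y_i^\circ),\qquad
J_2=\sum c_{ij}\E\Psi_{ij}(X_j,Y_i),\qquad
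J_3=\sum c_{ij}\E\Psi_{ij}(X_j^\circ,Y_i).
\]

\emph{Lower bound for $J_1$.} By independence and (a),
\[
J_1=\sum q_{ij}\E[X_jf_j(X_j)-f_j'(X_j)]\ge\tfrac12\sum q_{ij}\,g(X_j)^2.
\]

\emph{From $J_1$ to $J_2$.} We have $J_2-J_1=\sum_i\E[\xi_i\sum_jc_{ij}f_j(X_j)]$. Here $\xi_i$ is centered, and the inner sum has variance at most $CD_i^2$ by independence and (b). So $|J_1-J_2|\le C\sum_i\|\xi_i\|D_i$.

\emph{From $J_2$ to $J_3$.} With $U_{j,t}=X_j^\circ+t\eta_j$ and $q_j=\sum_iq_{ij}$,
\[
J_2-J_3=\sum_j\int_0^1\E\Big[\eta_j\big(N_jf_j'(U_{j,t})-q_jf_j''(U_{j,t})\big)\Big]dt.
\]
Since $q_j=\sum_ic_{ij}\theta_{ij}\le s_j$, part (b) gives $q_j\|f_j''(U_{j,t})\|\le CL_j$. By \eqref{N}, on an enlarged probability space there is a standard normal $G_j$ with $\|N_j-s_jG_j\|\le L_j$. Using (c) when $|y|>2|x|$, we have for all $x,y$
\[
|yf_j'(x)|\le2|xf_j'(x)|+Ca_j|y|e^{y^2/16}.
\]
Thus $\|G_jf_j'(U_{j,t})\|\le Ca_j$, whatever the dependence between $G_j$ and $U_{j,t}$. As $|f_j'|\le C$, we get $\|N_jf_j'(U_{j,t})\|\le CL_j$. Therefore $|J_2-J_3|\le C\sum_j\|\eta_j\|L_j$.

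\emph{Upper bound for $J_3$.} Fix $(i,j)$ with $\rho=\theta_{ij}$ and $0<|\rho|\le\rho_0$, and write again $X_j^\circ=\rho Y_i+V$. Define
\[
F(z)=\E f_j(z+V),\qquad k(y)=\frac{F(\rho y)-F(0)-\rho yF'(0)}{\rho},\qquad\psi(y)=yk(y)-k'(y).
\]
Since $\E Y_i=0$ and $\E Y_i^2=1$, the $(i,j)$ term of $J_3$ equals $q_{ij}\E\psi(Y_i)$. Gaussian integration by parts gives $\E\psi(G)=0$. Couple $G$ optimally with $Y_i$, with the pair independent of $V$, and put $Z_t=G+t(Y_i-G)$. Then
\begin{equation}\label{psi}
|\E\psi(Y_i)|\le b_i\sup_{0\le t\le1}\|k(Z_t)+Z_tk'(Z_t)-k''(Z_t)\|.
\end{equation}
By Jensen's inequality and (b),
\[
\|k''(Z_t)\|\le|\rho|\,\|f_j''(V+\rho Z_t)\|\le C\rho_0(a_j+b_i).
\]

To bound $k'$, note that for every real $z$, part (b) and the Cauchy--Schwarz inequality give
\[
\E|f_j''(z+X_j^\circ)|\le Ca_j+\E\big[|f_j''(G)|e^{zG-z^2/2}\big]\le Ca_je^{z^2/2}.
\]
The event $\{|Y_i|\le2\}$ is independent of $V$ and has probability at least $\frac34$. On it, $|X_j^\circ-V|\le2|\rho|$. Hence
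\begin{align*}
|k'(y)|&\le\int_{|z|\le|\rho y|}\E|f_j''(z+V)|\,dz\\
&\le\frac43\int_{|z|\le|\rho|(|y|+2)}\E|f_j''(z+X_j^\circ)|\,dz
\le Ca_j|\rho|(1+|y|)e^{\rho^2y^2}.
\end{align*}
We also have $|k'|\le C$ and $k(0)=0$. Since $|\rho|\le K^{-3}\le1/(4K)$ and $1+y^2\le16K^2e^{y^2/(16K^2)}$, it follows that
\[
|k(y)+yk'(y)|\le C\min\big(|y|,\ K^{-1}a_je^{y^2/(8K^2)}\big).
\]
The right side increases with $|y|$, and $|Z_t|\le\max(|G|,|Y_i|)$. We use the second term of the minimum at $G$, and at $Y_i$ when $|Y_i|\le2R(b_i)$. We use the first term at $Y_i$ otherwise. Lemma \ref{threshold} then gives
\[
\|k(Z_t)+Z_tk'(Z_t)\|\le CK^{-1}a_j+C\beta_i.
\]
Inserting these bounds in \eqref{psi} and summing, we find
\[
|J_3|\le CK^{-1}\Lambda+C\sqrt\Lambda\,\Big(\sum q_{ij}\beta_i^2\Big)^{1/2}.
\]

\textbf{Step 5: Conclusion.}
Step 4, \eqref{budget} and Lemma \ref{tails} yield
\[
\sum q_{ij}\,g(X_j)^2\le C\big(\eps\Lambda^{1/2}+\eps^{1/2}\Lambda^{3/4}+K^{-1}\Lambda\big).
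\]
The same bound holds for $\sum q_{ij}\,g(Y_i)^2$, by exchanging $X$ and $Y$. By \eqref{start},
\[
\Lambda\le C\big(\eps^2+\eps\Lambda^{1/2}+\eps^{1/2}\Lambda^{3/4}+K^{-1}\Lambda\big).
\]
This constant $C$ does not depend on $K$. Taking $K=\max(10,2C)$ absorbs the last term, and Young's inequality gives $\Lambda\le C\eps^2$.

Returning to the original variables multiplies the standardized value $g(X_j)^2\le2$ by $\sigma_j^2$. When $|\theta_{ij}|\le\rho_0$, we have $\sigma_j^2\le2w_{ij}+2(\sigma_j-\tau_i)^2$, and likewise for $\tau_i^2$. The sum in the statement is thus at most $2\Lambda+16\eps^2$, by Proposition \ref{var}.
\end{proof}

\section{Study of a general orthogonal matrix}

\subsection{Mixed coordinates}\label{mixed}
A matrix may have no small entries at all. We create some by applying it repeatedly to shuffled independent copies, in the spirit of channel combining in coding theory \cite{arikan}.

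\begin{prop}\label{ds}
We have $\sum_{i,j}\theta_{ij}^2(1-\theta_{ij}^2)\big(g(X_j)^2+g(Y_i)^2\big)\le C\eps^2$.
\end{prop}
\begin{proof}
By symmetry it suffices to treat the $X_j$. Let $m_j=\max_i\theta_{ij}^2$. The coefficient of $g(X_j)^2$ is at most $1-m_j^2\le2(1-m_j)$. If $m_j\ge1-\rho_0^2$, the other entries of column $j$ have modulus at most $\rho_0$, and their squares add up to $1-m_j$. Proposition \ref{small} covers these columns. It remains to show that
\[
\sum_{j\in\mathcal J}g(X_j)^2\le C\eps^2,\qquad\mathcal J=\{j:m_j<1-\rho_0^2\}.
\]

Fix an odd $\ell\ge3$ with $(1-\rho_0^2)^\ell\le\rho_0^2$. Index the coordinates by $a\in\mathbb Z_d$, and take $n=d^{\ell-1}$ copies of $\R^d$, indexed by $z\in\mathbb Z_d^{\ell-1}$. Let $e_{a,z}$ be the resulting basis of $\R^{dn}$, and let $B$ act as $\theta$ on each copy. For $1\le r<\ell$, let $\Pi_r$ send $e_{a,z}$ to $e_{a,z'}$, where $z'$ is obtained by adding $a$ to the $r$th entry of $z$. Define
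\[
\Theta=B\,\Pi_{\ell-1}B^\top\cdots\Pi_2B^\top\,\Pi_1B\in O(dn),
\]
with $\ell$ factors alternately equal to $B$ and $B^\top$.

Let $\mu,\nu$ be the laws of $X,Y$. Each $\Pi_r$ only permutes copies of the same coordinate, so it preserves $\mu^{\otimes n}$ and $\nu^{\otimes n}$. The matrix $B$ carries $\mu^{\otimes n}$ to within $\sqrt n\,\eps$ of $\nu^{\otimes n}$, and $B^\top$ does the reverse. The triangle inequality gives
\[
W_2(\Theta_\#\mu^{\otimes n},\nu^{\otimes n})\le\ell\sqrt n\,\eps.
\]
Moreover,
\[
\Theta e_{j,z}=\sum_{a_1,\dots,a_\ell}\theta_{a_1j}\theta_{a_1a_2}\theta_{a_3a_2}\cdots\theta_{a_\ell a_{\ell-1}}\;e_{a_\ell,\,z+(a_1,\dots,a_{\ell-1})},
\]
and the basis vectors in this sum are distinct.

For $j\in\mathcal J$, each coefficient in this sum has modulus at most $\rho_0$. This follows from the choice of $\ell$ if all its factors have square less than $1-\rho_0^2$. Otherwise, consider the first factor with square at least $1-\rho_0^2$. It has a predecessor because $j\in\mathcal J$. The predecessor is a different entry in the same row or column of $\theta$, so its modulus is at most $\rho_0$.

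Proposition \ref{small}, applied to $\Theta$ in dimension $dn$, now gives $n\sum_{j\in\mathcal J}g(X_j)^2\le C\ell^2n\eps^2$. The number $\ell$ is universal.
\end{proof}

\subsection{Nearly unmixed coordinates}\label{unmixed}
\begin{proof}[Proof of Theorem \ref{every}]
Put $h_{ij}=g(X_j)+|\sigma_j-\tau_i|+g(Y_i)$. This number bounds each of $W(\pm X_j,Y_i)$, $W(X_j,\tau_iG)$ and $W(Y_i,\sigma_jG)$. By Propositions \ref{var} and \ref{ds},
\begin{equation}\label{minor}
\sum_{(i,j):\,\theta_{ij}^2\le1/2}\theta_{ij}^2h_{ij}^2\le C\eps^2.
\end{equation}
Only the pairs with $\theta_{ij}^2>\frac12$ remain, and each row or column contains at most one.

For such a pair, let $U=\sgn(\theta_{ij})X_j$, and let $T$ be the operation of Lemma \ref{ou} with $c=|\theta_{ij}|$ and $\tau=\tau_i$. In the sum $(\theta X)_i=cU+\sum_{k\ne j}\theta_{ik}X_k$, replace the $X_k$ with $k\ne j$ by independent copies of $\tau_iG$. By \eqref{sums},
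\[
W(Y_i,TU)\le\|(Y-\theta X)_i\|+\Big(\sum_{k\ne j}\theta_{ik}^2h_{ik}^2\Big)^{1/2}.
\]
Treat $\sgn(\theta_{ij})(\theta^\top Y)_j$ in the same way, using copies of $\sigma_jG$, and then change $\sigma_j$ to $\tau_i$. Since $\sqrt{1-c^2}\le c$, this gives
\[
W(U,TY_i)\le\|(X-\theta^\top Y)_j\|+\Big(\sum_{k\ne i}\theta_{kj}^2h_{kj}^2\Big)^{1/2}+|\theta_{ij}(\sigma_j-\tau_i)|.
\]
All entries in the two sums over $k$ have square less than $\frac12$. By Lemma \ref{ou}, \eqref{minor} and Proposition \ref{var}, the sum of $W^2(U,Y_i)$ over the remaining pairs is at most $C\eps^2$. Finally, let $\eps$ decrease to $W(\theta X,Y)$.
\end{proof}

\subsection{From rotations to signed permutations}
\begin{proof}[Proof of Theorem \ref{main}]
The inequalities $\bar d\le\A$ and $\bar d_+\le\A_+$ hold because signed permutations are orthogonal. For the others, let $X\sim\bar\mu$, $Y\sim\bar\nu$, $\theta\in O(d)$ and $\eps>W(\theta X,Y)$. It suffices to find a signed permutation matrix $M$ with $W(MX,Y)\le C\eps$ and $\det M=\det\theta$. Put
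\[
\kappa=\sum_{i,j}\theta_{ij}^2(1-\theta_{ij}^2)\ge\sum_j(1-m_j),\qquad m_j=\max_i\theta_{ij}^2.
\]

Suppose that $\kappa<\frac12$. Then every $m_j>\frac12$, and the signs of the entries with square greater than $\frac12$ form a signed permutation matrix $M$. Theorem \ref{every} and \eqref{sums} give $W(MX,Y)\le C\eps$. Also $\|\theta-M\|_F^2=2\sum_j(1-\sqrt{m_j})<1$. Hence the segment from $\theta$ to $M$ consists of invertible matrices, and $\det M=\det\theta$.

Suppose that $\kappa\ge\frac12$. We argue as in the proof of the Hoffman--Wielandt inequality \cite{hw}. The matrix $(\theta_{ij}^2)$ is doubly stochastic, so by Birkhoff's theorem it is an average of permutation matrices supported on the nonzero entries of $\theta$. Give each of them the signs of $\theta$. By Theorem \ref{every} and \eqref{sums}, one of the resulting matrices $M$ satisfies $W(MX,Y)\le C\eps$. By Proposition \ref{ds}, some $j$ satisfies $g(X_j)\le C\eps$. If $\det M\ne\det\theta$, we change the sign of column $j$ of $M$. This increases $W(MX,Y)$ by at most $W(X_j,-X_j)\le2g(X_j)$.
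\end{proof}

\subsection{Case of nearly Gaussian distributions}
Formula \eqref{gauss} is exact and Euclidean. Both properties fail for product measures arbitrarily close to the standard Gaussian.

In the span of $\sin x,\dots,\sin4x$, choose $u_1,u_2,u_3$ that are orthonormal in $L^2(\gamma)$ and orthogonal to $x$. For $z$ in a small ball $\mathcal B\subset\R^3$ around $0$, the map $x\mapsto x+\sum_lz_lu_l(x)$ is odd and increasing. Let $\gamma_z$ be the image of $\gamma$ under it. These laws are symmetric, and the monotone coupling gives
\begin{equation}\label{chart}
\bar d(\gamma_z,\gamma_{z'})=|z-z'|\qquad(z,z'\in\mathcal B).
\end{equation}

\begin{prop}\label{sharp}
If $d$ is a power of $2$, there are product measures $\mu,\nu$ on $\R^d$ with
\[
0<\bar d^2(\mu,\nu)\le\frac{d+1}{2d}\,\A^2(\mu,\nu).
\]
Hence $\bar d\ne\A$ already in the plane, and $C_0\ge\sqrt2$.
\end{prop}
\begin{proof}
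Take $z=(t,0,0)\in\mathcal B$ with $t>0$, and let $\mu=\gamma_z^{\otimes d}$ and $\nu=\gamma_{-z}^{\otimes d}$. Then $\A^2(\mu,\nu)=4t^2d$, so $\bar d(\mu,\nu)>0$. Let $\theta$ be an orthogonal Hadamard matrix, with entries $\pm d^{-1/2}$, and let $\Gamma$ be a standard normal vector. Applying $u_1$ coordinatewise, set
\[
X=\Gamma+tu_1(\Gamma)\sim\mu,\qquad Y=\theta\Gamma-tu_1(\theta\Gamma)\sim\nu.
\]
The expansion $u_1=\sum v_nH_n$ involves only odd $n\ge3$. Since $\Gamma_j$ and $(\theta\Gamma)_i$ have correlation $\theta_{ij}$,
\[
\|\theta X-Y\|^2=2t^2\Big(d+\sum_{i,j}\sum_nv_n^2\theta_{ij}^{n+1}\Big)\le2t^2\Big(d+\sum_{i,j}\theta_{ij}^4\Big)=2t^2(d+1).\qedhere
\]
\end{proof}

\begin{prop}\label{noeuclid}
There is no constant $D$ such that, for every $d$, some map $F$ from the product measures in $\mathcal P_2(\R^d)$ to a Hilbert space satisfies
\[
\bar d(\mu,\nu)\le|F(\mu)-F(\nu)|\le D\,\bar d(\mu,\nu)\quad\text{for all }\mu,\nu.
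\]
\end{prop}
\begin{proof}
Andoni, Naor and Neiman \cite[Theorem 1]{ann} proved that, for every finite metric space $(E,\varrho)$, the space $(E,\sqrt\varrho)$ embeds in $(\mathcal P_2(\R^3),W_2)$ with distortion arbitrarily close to $1$. After approximation and rescaling, we get an embedding of distortion at most $2$ by measures $\frac1d\sum_{j=1}^d\delta_{z_j}$, with all $z_j\in\mathcal B$ and a common $d$.

Send such a measure to $\bigotimes_j\gamma_{z_j}$. By \eqref{chart} and Birkhoff's theorem, the distance $\A$ between two images is $\sqrt d$ times the original $W_2$ distance. By Theorem \ref{main}, a map $F$ as in the statement would embed $(E,\sqrt\varrho)$ in Hilbert space with distortion at most $2C_0D$.

This fails for the graph metrics of bounded-degree expanders, by the argument of \cite{llr}. For any map from such a graph to Hilbert space, the mean squared distance over all pairs is at most a constant times its mean over edges. The mean of $\varrho$ over all pairs, however, has order $\log|E|$.
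\end{proof}

\section{Application: Recovering Latent Independent Components}

We return to the latent model of \cite{toukam} and replace its Gaussian hypothesis by independence.

\subsection{Observables and Model}
A latent vector $p$ has an unknown centered product law $\mu\in\mathcal P_2(\R^d)$, and is transformed into $r=Vp$ by an unknown $V\in O(d)$. We observe a measure $\lambda$ with
\[
W_2(\lambda,V_\#\mu)\le\eps.
\]
For example, $\lambda$ may be the law of $r+\zeta$, where the noise $\zeta$ satisfies $\|\zeta\|\le\eps$ and may depend on $p$. The matrix $V$ need not be identifiable, since any number of components may be Gaussian. We want to recover the laws $\mu_1,\dots,\mu_d$, up to order and reflection.

\subsection{Minimum Distance Estimator}
Let $(\hat V,\hat\mu)$ minimize $W_2(\lambda,\hat V_\#\hat\mu)$ over orthogonal matrices and centered product measures. A minimizer exists. Along a minimizing sequence the second moments are bounded, so a subsequence converges weakly to a centered product measure, and $W_2$ is weakly lower semicontinuous.

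\begin{prop}\label{recover}
The estimator satisfies $\A(\mu,\hat\mu)\le2C_0\eps$. Conversely, for every centered product $\mu\ne\delta_0$, every estimator has error at least $\eps$ for some admissible observation of $\mu$ or of one of its dilations.
\end{prop}
\begin{proof}
By minimality, $\bar d(\mu,\hat\mu)\le W_2(V_\#\mu,\lambda)+W_2(\lambda,\hat V_\#\hat\mu)\le2\eps$, and Theorem \ref{main} applies.

For the converse, put $t=\eps/\|p\|$ and let $\mu'$ be the law of $(1+2t)p$. The law of $(1+t)p$ is an admissible observation of both $\mu$ and $\mu'$. Comparing second moments gives $\A(\mu,\mu')\ge2\eps$, and $\A$ satisfies the triangle inequality.
\end{proof}

\begin{rmk}
The mixing need not be orthogonal. Let $p\sim\mu$ and $p'\sim\mu'$ have independent centered coordinates of unit variance, and let $V,V'$ be $d\times d$ matrices with $V$ invertible. Then
\[
\A(\mu,\mu')\le2C_0\,\|V^{-1}\|_{\mathrm{op}}\,W(Vp,V'p').
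\]
Indeed, let $\theta$ be an orthogonal polar factor of $B=V^{-1}V'$. In any coupling, the cross-covariance of $p$ and $p'$ has operator norm at most $1$. Hence
\[
W^2(Bp',p)\ge\|B\|_F^2+d-2\operatorname{tr}(B^\top B)^{1/2}=\|B-\theta\|_F^2.
\]
It follows that $W(\theta p',p)\le2W(Bp',p)\le2\|V^{-1}\|_{\mathrm{op}}W(Vp,V'p')$, and Theorem \ref{main} applies.
\end{rmk}

\end{document}
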